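# Dimension-free stability of the basis pursuit under typical bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal $S=D\alpha_0+Z\in\mathbb R^N$ is made of $k$ atoms of an $N\times L$ dictionary with coherence $M$, plus noise whose entries lie in $[-\varepsilon,\varepsilon]$. Donoho and Elad proved that for $k<(1+M)/2M$ the basis pursuit (BP) with entry-wise tolerance $\delta\ge\varepsilon$ has $\ell^1$ error of order $k\sqrt N(\varepsilon+\delta)$. Later work gives the order $\sqrt{kN}(\varepsilon+\delta)$, which is optimal for the worst noise. We show that the dependence on $N$ comes from an exponentially small part of the noise cube. For every fixed dictionary with $M\ln^2L\le1$, and on the same range of sparsity, the error at $\delta=\varepsilon$ has order $\varepsilon\sqrt{k(k+\ln(1/\eta))}$ outside a fraction $\eta$ of the cube. The typical error is thus of order $k\varepsilon$, without the factor $\sqrt{\ln L}$ of the known coherence-based bounds for random noise. In general this order cannot be improved, even by an estimator that knows the support. The theorem covers every tolerance $\delta\ge0$, and it extends to unions of orthonormal bases.

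*Keywords:* Basis pursuit; Mutual coherence; Bounded noise; Oracle rate; Union of ortho-bases

## 1. Introduction

### 1.1. General – sparse recovery from noisy data

Let $D\in\mathbb R^{N\times L}$, $L>N$, have full rank and unit-norm columns $d_1,\dots,d_L$, called atoms. Its entries are $d_{ij}$ and its coherence is $M=\max_{j\ne l}|\langle d_j,d_l\rangle|$. We observe
$$S=D\alpha_0+Z,\qquad \|Z\|_\infty\le\varepsilon,$$
where $\alpha_0$ is supported in a set $\Lambda$ of $k\ge1$ indices. The BP returns a solution $\hat\alpha$ of
$$(P_1(\delta))\qquad \min_\alpha\|\alpha\|_1\quad\text{subject to}\quad\|S-D\alpha\|_\infty\le\delta .$$
We write $\Delta=1+M-2Mk$, so that $\Delta>0$ means $k<(1+M)/2M$. The matrix $D_\Lambda$ consists of the atoms indexed by $\Lambda$, and $C$ denotes absolute constants.

### 1.2. Known results on BP

Our starting point is the main theorem of [1].

**Theorem 1** (see Donoho and Elad [1, Theorem 3]). *If $\Delta>0$ and $\delta\ge\varepsilon$, then*
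$$\|\hat\alpha-\alpha_0\|_1\le\frac{2k\sqrt N(\varepsilon+\delta)}{\Delta}.$$

Cai, Wang and Xu [2] showed that the condition $\Delta>0$ cannot be relaxed. Their error analysis, written for a Euclidean constraint, also lowers the factor $k\sqrt N$ to $C\sqrt{kN}$.

For random noise of level $\varepsilon$, other programs do better. The Lasso and the Dantzig selector have $\ell^1$ error of order $k\varepsilon\sqrt{\ln L}$ on incoherent dictionaries [2–4]. The logarithm can be lowered to $\ln(L/k)$, and under Gaussian noise no estimator removes it [5].

### 1.3. Typical noise and stability

We ask how $(P_1(\delta))$ behaves for most of the noise vectors admitted by Theorem 1. The basic model is the uniform distribution on $[-\varepsilon,\varepsilon]^N$. More generally, we assume that the $Z_i$ are independent, lie in $[-\varepsilon,\varepsilon]$, and satisfy
$$\mathbb P(sZ_i\ge\varepsilon-t)\ge\frac{\nu t}{2\varepsilon}\qquad(s=\pm1,\ 0\le t\le2\varepsilon)\tag{1}$$
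for some $\nu>0$. Uniform noise has $\nu=1$, and random signs $\pm\varepsilon$ have $\nu=1/2$. The dictionary, the support and the coefficients are all deterministic.

To include the case $\delta<\varepsilon$, which was left open in [1], we use the cost of fitting the noise alone:
$$b_\delta=\min\{\|x\|_1:\ \|Z-Dx\|_\infty\le\delta\}.$$
This quantity vanishes when $\delta\ge\varepsilon$.

### 1.4. Structure of the paper

Section 2 states and proves the main result and the corresponding lower bounds. Section 3 treats unions of orthonormal bases. Section 4 compares our results and methods with earlier work, and Section 5 concludes.

## 2. New stability result

### 2.1. Statement and discussion

Put
$$\chi=1+\min\{\sqrt M\,\ln L,\ \sqrt{\ln L}\}.$$

**Theorem 2.** *Fix $D$, a set $\Lambda$ of $k$ indices with $\Delta>0$, and $\eta\in(0,1)$. Let the noise satisfy (1). With probability at least $1-\eta$, for all $\alpha_0$ supported in $\Lambda$, all $\delta\ge0$ and all solutions $\hat\alpha$ of $(P_1(\delta))$,*
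$$\|\hat\alpha-\alpha_0\|_1\le\frac{C\varepsilon}{\nu\Delta}\left(\frac{\chi k}{\Delta^2}+\sqrt{k\ln\frac1\eta}\right)+\frac{40\sqrt{kN}\,(\delta-\varepsilon)_++4b_\delta}{\Delta}.\tag{2}$$
*Moreover, $\|\hat\alpha-\alpha_0\|_1\ge b_\delta$ for every noise vector.*

We first explain the content of (2), regarding $\Delta$ and $\nu$ as constants.

We have $\chi\le2$ whenever $L\le\exp(M^{-1/2})$. For large $N$ this includes every dictionary of polynomial size whose coherence is at most a fixed negative power of $N$. Taking $\delta=\varepsilon$ and integrating over $\eta$ then gives
$$\mathbb E\|\hat\alpha-\alpha_0\|_1\le\frac{Ck\varepsilon}{\nu\Delta^3}.$$
So the factor $\sqrt N$ of Theorem 1 disappears, and no logarithm takes its place. For $\eta=e^{-N}$ we return to the worst-case order $\sqrt{kN}\varepsilon$. Dividing $\eta$ by $\binom Lk$ makes the statement simultaneous over all supports.

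An overestimated tolerance is charged through $\delta-\varepsilon$ rather than $\delta+\varepsilon$. An underestimated one is charged through $b_\delta$, and the last assertion of the theorem shows that this charge is unavoidable. To bound it, let $y_i=\operatorname{sgn}(Z_i)(|Z_i|-\delta)_+$. Then $b_\delta\le\|D^+y\|_1\le\sqrt L\,\|y\|_2/\sigma_{\min}(D)$, so for uniform noise
$$\mathbb E\,b_\delta\le\frac{\sqrt L}{\sigma_{\min}(D)}\sqrt{\frac{N(\varepsilon-\delta)_+^3}{3\varepsilon}}.\tag{3}$$

The proof uses the fact that a coordinate whose noise is close to $\pm\varepsilon$ gives an almost exact one-sided constraint on the error. We build a dual vector by random rounding onto such coordinates. Bounding the rounding error against all atoms at once would cost $\sqrt{\ln L}$. Instead, we use incoherence to show that few atoms are disturbed, and we correct those in further rounds.

### 2.2. The effect of one rounding

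**Lemma 1.** *Let $a_1,\dots,a_L$ be unit vectors in a Euclidean space, with $|\langle a_j,a_l\rangle|\le\mu$ for $j\neq l$. For a vector $u$, let $T=\{j:\langle u,a_j\rangle^2>2\mu\|u\|^2\}$. Then $\sum_{j\in T}\langle u,a_j\rangle^2\le2\|u\|^2$.*

**Proof.** Call the sum $\Sigma$. The Gram matrix of $(a_j)_{j\in T}$ has norm at most $1+\mu|T|$. Hence $\Sigma\le(1+\mu|T|)\|u\|^2\le\|u\|^2+\Sigma/2$. □

We measure a coefficient vector by $[c]=\max\{\|c\|_1,\|c\|_2^2\}$. Expanding the square gives
$$\|Dc\|_2^2\le[c]+M[c]^2.\tag{4}$$

**Lemma 2.** *Let $0<2\lambda\le\theta\le1$, and let $v\in\mathbb R^N$ satisfy $M\|v\|_2^2\le2$. Let $X\in\mathbb R^N$ have independent centered entries with $|X_i|\le\lambda$ and $\mathbb EX_i^2\le\lambda|v_i|$. There is a vector $y=y(X)\in\mathbb R^L$, whose nonzero entries exceed $\theta$ in magnitude, such that*
$$\mathbb E\,[y]\le\frac{44\lambda^2\|v\|_2^2}{\theta^3},\qquad \mathbb P\big(\|D^TX-y\|_\infty>2\theta\big)\le2L\exp\Big(-\frac{\theta^2}{5\lambda\sqrt M}\Big).$$

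**Proof.** We begin with a moment estimate. Let $Y=\sum_i\xi_i$ be a sum of independent centered variables with $|\xi_i|\le\lambda$, and let $\sigma^2$ be its variance. Put $Q=\sum_i\xi_i^2$. Then $\mathbb E(Y^2-Q)^2\le2\sigma^4$. Since $\sum_i\xi_i^4\le\lambda^2Q$, we also have
$$(Q-\lambda^2)_+^2\le\sum_{i\ne l}\xi_i^2\xi_l^2,$$
and the right side has mean at most $\sigma^4$. Hence $\mathbb E(Y^2-\lambda^2)_+^2\le6\sigma^4$. When $|Y|>\theta$ we have $Y^2-\lambda^2\ge\frac34Y^2$, and therefore
$$\mathbb E\,Y^4\mathbf 1_{\{|Y|>\theta\}}\le11\sigma^4.\tag{5}$$

Next we apply Lemma 1 twice. The matrices $d_jd_j^T$ are unit vectors for the Frobenius inner product, with mutual inner products at most $M^2$. Their inner products with $\operatorname{diag}(|v_i|)$ are
$$q_j=\sum_i|v_i|d_{ij}^2 .$$
Call $j$ *heavy* if $q_j^2>2M^2\|v\|_2^2$, and *light* otherwise. A light index has $q_j\le2\sqrt M$. Lemma 1, applied to these matrices and then to the atoms with $u$ a coordinate vector, gives
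$$\sum_{j\text{ heavy}}q_j^2\le2\|v\|_2^2,\qquad\sum_jd_{ij}^2\mathbf 1_{\{d_{ij}^2>2M\}}\le2\quad\text{for each }i.\tag{6}$$

Split each atom as $d_j=d_j'+d_j''$. For heavy $j$ take $d_j'=d_j$. For light $j$, let $d_j'$ keep only the entries with $d_{ij}^2>2M$. Define
$$Y_j=\langle d_j',X\rangle,\qquad y_j=Y_j\mathbf 1_{\{|Y_j|>\theta\}}.$$
The variance of $Y_j$ satisfies $\sigma_j^2\le\lambda\sum_i|v_i|(d_{ij}')^2$. Using Cauchy–Schwarz for the light indices, and then (6),
$$\sum_j\sigma_j^4\le\lambda^2\Big(\sum_{j\text{ heavy}}q_j^2+\sum_{j\text{ light}}\sum_iv_i^2(d'_{ij})^2\Big)\le4\lambda^2\|v\|_2^2.\tag{7}$$
Since $[y]\le\theta^{-3}\sum_jy_j^4$, the first claim follows from (5) and (7).

For light $j$, the sum $\langle d_j'',X\rangle$ has variance at most $2\lambda\sqrt M$, and its terms are bounded by $\lambda\sqrt{2M}$. By Bernstein's inequality, it exceeds $\theta$ in magnitude with probability at most $2\exp(-\theta^2/(5\lambda\sqrt M))$. Since $|Y_j-y_j|\le\theta$, a union bound proves the second claim. □

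### 2.3. Construction of the dual vector

For $U\in[-1,1]^N$ define the *slack* of $w\in\mathbb R^N$ by
$$\psi_U(w)=\|w\|_1-\langle U,w\rangle=\sum_i|w_i|\big(1-\operatorname{sgn}(w_i)U_i\big).$$

**Lemma 3.** *Let $c\in\{0,\pm1\}^L$ have $k$ nonzero entries, with $kM\le1$. Let $0<\theta\le1$ and $0<\lambda\le10^{-4}\theta^2/\chi$. If $U$ is uniform on $[-1,1]^N$, then with probability at least $1/2$ there is $w\in\mathbb R^N$ such that*
$$\|D^T(w-Dc)\|_\infty\le\theta,\qquad\|w\|_1\le10\sqrt{kN},\qquad\|(|w|-\lambda)_+\|_2\le2\sqrt k,\tag{8}$$
*and $\psi_U(w)\le125k/\lambda$.*

**Proof.** Suppose first that $\chi=1+\sqrt M\ln L$. For $r\ge0$ set
$$\theta_r=2^{-r}\theta/8,\qquad\lambda_r=5^{-r}\lambda,\qquad k_r=(\theta/64)^rk.$$

*The procedure.* We reveal $U$ gradually. For each coordinate we keep an interval $I_i$ known to contain $U_i$. Initially $I_i=[-1,1]$, no coordinate is marked, and $c^0=c$.

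Round $r$ starts from a vector $c^r$ with $[c^r]\le k_r$. Put $v^r=Dc^r$, so that $\|v^r\|_2^2\le2k_r$ by (4). Define $w^r$ coordinate by coordinate.

- If $i$ is already marked, or $|v_i^r|>\lambda_r$, or $v_i^r=0$, *copy* the entry: set $w_i^r=v_i^r$.
- Otherwise let $s=\operatorname{sgn}v_i^r$. Test whether $U_i$ lies in the subinterval of $I_i$ of relative length $|v_i^r|/\lambda_r$ placed at the end of $I_i$ in direction $s$. If it does, set $w_i^r=s\lambda_r$ and mark $i$. If not, set $w_i^r=0$. Update $I_i$ according to the answer.

The tests of a round depend only on earlier answers. Conditionally on those answers, $U$ is uniform on the box $\prod_iI_i$. Thus $X^r=w^r-v^r$ conditionally satisfies the hypotheses of Lemma 2 with parameters $v^r,\lambda_r,\theta_r$. Let $c^{r+1}=-y(X^r)$.

Call the round *successful* if
$$[c^{r+1}]\le k_{r+1}\quad\text{and}\quad\|D^TX^r+c^{r+1}\|_\infty\le2\theta_r.$$
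We stop after the first unsuccessful round, or when $c^{r+1}=0$. The number of rounds is bounded, because success forces $c^{r+1}=0$ once $k_{r+1}<\theta_r$. Set $v^r=w^r=0$ for rounds that are not performed, and let $w=\sum_rw^r$.

*Accuracy.* Note that $\chi\ge\sqrt M(1+\ln L)$. By Lemma 2 and Markov's inequality, the conditional probability that round $r$ fails is at most
$$\frac{88\lambda_r^2k_r}{\theta_r^3k_{r+1}}+2L\exp\Big(-\frac{\theta_r^2}{5\lambda_r\sqrt M}\Big)\le0.03\Big(\frac8{25}\Big)^r+2e^{-31(5/4)^r}.\tag{9}$$
These numbers sum to less than $0.05$. If all performed rounds succeed, then summing over them gives
$$D^T(w-Dc)=\sum_r\Big((D^TX^r+c^{r+1})+(D^TD-I)c^{r+1}\Big).$$
The $\ell^\infty$ norm of this vector is at most $\sum_r(2\theta_r+Mk_{r+1})\le\theta/2+\theta/63\le\theta$.

If instead $\chi=1+\sqrt{\ln L}$, we perform round $0$ only. Each $X_i^0$ ranges over an interval of length at most $\lambda$, so Hoeffding's inequality gives
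$$\mathbb P(\|D^TX^0\|_\infty>\theta)\le2Le^{-2\theta^2/\lambda^2}<0.05.$$
The rest of the proof applies to both cases.

*Size.* Define
$$V_i=\sum_r|v_i^r|,\qquad t_i^r=\sum_{q\le r}\frac{|v_i^q|}{\lambda_q},\qquad t_i=\sum_{q}\frac{|v_i^q|}{\lambda_q}.$$
Whatever the outcome of the procedure,
$$\|V\|_2\le\tfrac87\sqrt{2k}\le2\sqrt k,\qquad\|t\|_2\le\tfrac83\sqrt{2k}/\lambda.\tag{10}$$
A coordinate is marked at most once, so $|w_i|\le\lambda+V_i$. This gives the third inequality in (8). The conditional mean of $|w_i^r|$ is $|v_i^r|$, so $\mathbb E\|w\|_1\le2\sqrt{kN}$.

*Slack.* We claim that
$$|w_i|-U_iw_i\le2V_it_i+2\sum_r\lambda_rt_i^r\,\mathbf 1_{\{i\text{ is marked in round }r\}}.\tag{11}$$
If $i$ is never marked, then $|w_i|\le V_i$, and either $w_i=0$ or $t_i>1$. The left side of (11) is at most $2|w_i|$, so the claim holds.

Now suppose that $i$ is marked in round $r$ with sign $s$. Then $w_i=s\lambda_r+u_i$, where $u_i$ is the sum of the copied entries and $|u_i|\le V_i$. The distance from $U_i$ to $s$ is at most the total length of the subintervals tested up to and including round $r$. Hence $1-sU_i\le2t_i^r$. There are two cases.

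- If $sw_i\ge0$, the left side of (11) is at most $2(\lambda_r+V_i)t_i^r$.
- If $sw_i<0$, then $|u_i|>\lambda_r$ and $|w_i|\le V_i$. Either a nonzero entry was copied before round $r$, or all nonzero copies come from rounds with $\lambda_q<\lambda_r$. Both alternatives give $t_i>1$, so the left side is at most $2V_it_i$.

This proves (11). The number $t_i^r$ is known before the tests of round $r$, and the conditional probability of marking $i$ in that round is at most $|v_i^r|/\lambda_r$. Taking expectations and using (10),
$$\mathbb E\,\psi_U(w)\le4\,\mathbb E\sum_iV_it_i\le25k/\lambda.$$
By Markov's inequality, each of the bounds $\|w\|_1\le10\sqrt{kN}$ and $\psi_U(w)\le125k/\lambda$ fails with probability at most $1/5$. The total failure probability is below $1/2$. □

We need such a vector for all $2^k$ sign patterns on $\Lambda$. The conditions (8) do not involve the noise, so a vector built for one noise value can be reused for nearby values. This lets us make the failure probability exponentially small.

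**Proposition 4.** *Let $|\Lambda|=k\le1/M$ and $0<\theta\le1$, and assume (1). With probability at least $1-\eta$, all $\delta\ge0$ and all $h$ with $\|Z+Dh\|_\infty\le\delta$ satisfy*
$$\|D_\Lambda^TDh\|_1\le\theta\|h\|_1+\frac{C\varepsilon}\nu\Big(\frac{\chi k}{\theta^2}+\sqrt{k\ln\frac1\eta}\Big)+10\sqrt{kN}(\delta-\varepsilon)_+ .$$

**Proof.** Rescale so that $\varepsilon=1$. Let $g$ be a standard Gaussian vector, and let $\Phi$ and $\varphi$ be the normal distribution function and density. Realize the noise as $Z_i=F_i^{-1}(\Phi(g_i))$, where $F_i^{-1}$ is the quantile function of $Z_i$. Put $U_i=2\Phi(g_i)-1$. Then $U$ is uniform on the cube, and (1) gives
$$1-sZ_i\le\frac{2\Phi(-sg_i)}\nu=\frac{1-sU_i}\nu\qquad(s=\pm1).$$
In particular $\psi_Z\le\psi_U/\nu$.

Set $x=k+\ln(1/\eta)$ and $\lambda=\min\{10^{-4}\theta^2/\chi,\sqrt{k/x}\}$. Fix a sign vector $c$ on $\Lambda$. Let $A$ be the set of $g$ for which the construction of Lemma 3 yields a vector with all the stated properties.

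We use the Gaussian concentration inequality [6]: if $A$ has Gaussian measure at least $1/2$, then $\mathbb P(\operatorname{dist}(g,A)\ge r)\le e^{-r^2/2}$. Thus, except with probability $e^{-x}$, there is $g'\in A$ with $\|g-g'\|_2^2\le2x$. Let $U'$ and $w$ be the cube point and the dual vector belonging to $g'$.

We have $(\varphi^2)'(t)=-2t\varphi(t)^2\le\varphi(t)/2$, and hence $\varphi^2\le\Phi/2$. It follows that $\sqrt{2\Phi}$ is $\frac12$-Lipschitz. Consequently, for $s=\pm1$,
$$1-sU_i\le2(1-sU_i')+\beta_i,\qquad\beta_i=\min\{2,(g_i-g_i')^2/2\}.$$
Here $\|\beta\|_1\le x$ and $\|\beta\|_2^2\le2x$. By Lemma 3,
$$\psi_U(w)\le2\psi_{U'}(w)+\sum_i\beta_i|w_i|\le\frac{250k}\lambda+\lambda x+2\sqrt{2kx}\le C\Big(\frac{\chi k}{\theta^2}+\sqrt{k\ln\frac1\eta}\Big).$$

Since $2^ke^{-x}\le\eta$, with probability at least $1-\eta$ such a $w$ exists for every $c$. If $\|Z+Dh\|_\infty\le\delta$, then
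$$\langle w,Dh\rangle\le\delta\|w\|_1-\langle w,Z\rangle=\psi_Z(w)+(\delta-1)\|w\|_1 .$$
Together with (8), this gives
$$\langle Dc,Dh\rangle\le\theta\|h\|_1+\psi_U(w)/\nu+10\sqrt{kN}(\delta-1)_+ .$$
The maximum of the left side over $c$ is $\|D_\Lambda^TDh\|_1$. □

### 2.4. Proof of Theorem 2

Let $h=\alpha_0-\hat\alpha$. Feasibility of $\hat\alpha$ says that $\|Z+Dh\|_\infty\le\delta$, and this gives $\|h\|_1\ge b_\delta$.

If $x$ attains $b_\delta$, then $\alpha_0+x$ is feasible for $(P_1(\delta))$. Hence $\|\hat\alpha\|_1\le\|\alpha_0\|_1+b_\delta$, which implies
$$\|h_{\Lambda^c}\|_1\le\|h_\Lambda\|_1+b_\delta.\tag{12}$$
As in [1], the definition of $M$ gives $(1+M)|h_j|\le|\langle d_j,Dh\rangle|+M\|h\|_1$. Sum this over $\Lambda$ and use $\|h\|_1\le2\|h_\Lambda\|_1+b_\delta$ to obtain
$$\Delta\|h\|_1\le2\|D_\Lambda^TDh\|_1+2b_\delta.\tag{13}$$
The condition $\Delta>0$ implies $kM\le1$. Apply Proposition 4 with $\theta=\Delta/4$ and move the term $\frac\Delta2\|h\|_1$ to the left. The result is (2). □

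On the exceptional event, (13) still gives the usual worst-case order, because $\|D_\Lambda^TDh\|_1\le\sqrt{2kN}(\varepsilon+\delta)$ for every admissible noise vector.

### 2.5. Tightness of the bound

The term $b_\delta$ has already been shown to be necessary. The next theorem deals with the other terms.

**Theorem 3.** *Let the noise be uniform. In (a) and (b), let $|\Lambda|=k\le1/M$.*

*(a) Suppose the atoms of $\Lambda$ are supported on a common set of $k$ coordinates. Then every estimator $\tilde\alpha$, even one given $\Lambda$, has $\mathbb E\|\tilde\alpha-\alpha_0\|_1\ge k\varepsilon/8$ for some $\alpha_0$ supported in $\Lambda$.*

*(b) Let $\delta\ge\varepsilon$. Suppose that, for a sign vector $c$ on $\Lambda$, the vector $Dc$ has exactly $m\ge1$ nonzero entries, all of equal magnitude. Then for some $\alpha_0$ supported in $\Lambda$, the $\ell^1$ error of BP is always at least $\sqrt{km/2}\,(\delta-\varepsilon)$. With probability at least $2^{-m}$, it is at least $\sqrt{km/2}\,\delta$.*

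*(c) For $0<\mu<1$ and $N\ge\mu^{-2}$, there are a dictionary of coherence at most $\mu$ and a $1$-sparse $\alpha_0$ such that $\mathbb E\|\hat\alpha-\alpha_0\|_1\ge\mu^2\sqrt N\varepsilon/2$ at $\delta=\varepsilon$.*

The hypothesis of (a), or that of (b) for any $m\le N$, can be arranged by multiplying a given dictionary by an orthogonal matrix. This leaves its Gram matrix unchanged. So none of the orders $k\varepsilon$, $\varepsilon\sqrt{k\ln(1/\eta)}$ (for $2^{-N}\le\eta\le1/4$) and $\sqrt{kN}(\delta-\varepsilon)$ can be improved by further assumptions on the Gram matrix. Part (b) with $m=N$ also shows that an exceptional set of noise vectors is necessary. Part (c) shows that $\chi$ cannot be replaced by a constant when $L$ is unrestricted.

**Proof.** Take $\varepsilon=1$.

(a) Draw the $k$ coefficients uniformly from $[0,1]^k$, so that their differential entropy is $0$. Only $k$ coordinates of $S$ depend on them, and the variances of these coordinates sum to $k/12+k/3=5k/12$. By the Gaussian entropy bound, the mutual information between the coefficients and $S$ is at most
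$$\tfrac k2\ln(2\pi e\cdot5/12)-k\ln2\le k\ln1.34 .$$
A random vector in $\mathbb R^k$ with mean $\ell^1$ norm $E$ has entropy at most $k\ln(2eE/k)$. The entropy of the estimation error on $\Lambda$ is at least the conditional entropy of the coefficients given $S$. Hence $2eE/k\ge1/1.34$, and $E>k/8$.

(b) By (4), the common magnitude $\tau$ of the nonzero entries is at most $\sqrt{2k/m}$. Take $\alpha_0=(\delta/\tau)c$. The vector $\alpha_0-ac$ is always feasible for $a=(\delta-1)/\tau$. It is also feasible for $a=\delta/\tau$ when $Z_i(Dc)_i\le0$ for all $i$, an event of probability $2^{-m}$. In either case $\|\hat\alpha\|_1\le\|\alpha_0\|_1-ak$, so the error is at least $ak$.

(c) Start with an orthonormal basis containing $d_1=N^{-1/2}(1,\dots,1)^T$, together with the normalized sum of its elements. Extend this family to a maximal family of unit vectors with coherence at most $\mu$, which is finite by compactness. Maximality gives $\|D^Tw\|_\infty\ge\mu\|w\|_2$ for all $w$. By linear programming duality, every $y$ then has a representation of $\ell^1$ norm at most $\|y\|_2/\mu$.

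Let $\alpha_0$ put the coefficient $\mu^2\sqrt N$ on $d_1$, and let $y_i=(\mu^2+Z_i-1)_+$. Then $\|S-y\|_\infty\le1$ and $\mathbb E\|y\|_2^2=N\mu^6/6$. Therefore $\mathbb E\|\hat\alpha\|_1\le\mu^2\sqrt{N/6}\le\|\alpha_0\|_1/2$. □

## 3. Special case: union of ortho-bases

### 3.1. Stability result

Let $D=[B_1,\dots,B_J]$, where $J\ge2$ and the $B_j$ are orthogonal matrices. Suppose $\Lambda$ contains $k_j$ atoms of $B_j$, with $k_1\le\dots\le k_J$. Define
$$p_j=\frac{Mk_j}{1+Mk_j},\qquad\Gamma=1+p_1-2\sum_{j=1}^Jp_j .$$
The inequality $\Gamma>0$ is the recovery condition of Gribonval and Nielsen [7]. It is also the hypothesis of [1, Theorem 4].

**Theorem 4.** *For such a dictionary, Theorem 2 remains true with $\Delta$ replaced by $\Gamma$ in both hypothesis and conclusion, and with $\chi$ replaced by $\min\{\chi,\sqrt J\}$.*

For a bounded number of bases, the dimension-free bound therefore needs no relation between $M$ and $L$. Also, the factor $\sqrt L/\sigma_{\min}(D)$ in (3) equals $\sqrt N$ here.

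**Proof.** Each row of $D$ has squared norm $J$. In the proof of Lemma 2 take $d_j'=d_j$ for every atom. Cauchy–Schwarz then replaces (7) by $\sum_j\sigma_j^4\le J\lambda^2\|v\|_2^2$. Thus $\mathbb E[y]\le11J\lambda^2\|v\|_2^2/\theta^3$, and $\|D^TX-y\|_\infty\le\theta$ surely. If $\lambda\le10^{-4}\theta^2/\sqrt J$, the failure probability of round $r$ is again bounded by the right side of (9). So Lemma 3 and Proposition 4 also hold with $\sqrt J$ in place of $\chi$.

Next we check that $kM\le1$. For $j\ge2$, the condition $\Gamma>0$ gives $p_1+2p_j<1$, that is, $1-p_j>(1+p_1)/2$. The same bound holds for $j=1$, because $p_1\le p_2$. Hence
$$kM=\sum_j\frac{p_j}{1-p_j}\le\frac{2\sum_jp_j}{1+p_1}<1.$$

It remains to prove (13) with $\Gamma$ in place of $\Delta$. Let $a_j$ and $o_j$ be the $\ell^1$ norms of the $j$th block of $h$ on and off $\Lambda$. For an atom $d_l$ of $B_j$,
$$|h_l|\le|\langle d_l,Dh\rangle|+M(\|h\|_1-a_j-o_j).$$
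Sum over the $k_j$ atoms of $\Lambda$ in this block, divide by $1+Mk_j$, and then sum over $j$. Since $p_j\ge p_1$,
$$\|h_\Lambda\|_1+p_1\|h_{\Lambda^c}\|_1\le\|D_\Lambda^TDh\|_1+\Big(\sum_jp_j\Big)\|h\|_1.$$
By (12), twice the left side is at least $(1+p_1)\|h\|_1-b_\delta$. Thus $\Gamma\|h\|_1\le2\|D_\Lambda^TDh\|_1+b_\delta$. Proposition 4 with $\theta=\Gamma/4$ completes the proof. □

### 3.2. Two ortho-bases: spikes and Walsh functions

For this classical pair, the upper and lower bounds match at every tolerance.

**Corollary 5.** *Let $N=4^n$ and $D=[I,H]$, where $H$ is the normalized Walsh–Hadamard matrix. Let $1\le k\le\sqrt N/4$, and let the noise be uniform. For all $\delta\ge0$, up to absolute constants,*
$$\sup_{\|\alpha_0\|_0\le k}\mathbb E\|\hat\alpha-\alpha_0\|_1\asymp k\varepsilon+\sqrt{kN}(\delta-\varepsilon)_++\mathbb E\,b_\delta .$$
*Moreover, $\mathbb E\,b_\delta\le N(\varepsilon-\delta)_+^2/(2\varepsilon)$. In particular, BP attains the optimal order $k\varepsilon$ whenever $|\delta-\varepsilon|\le\varepsilon\sqrt{k/N}$.*

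**Proof.** Here $M=N^{-1/2}$, $\Delta\ge1/2$ and $\chi\le C$, so the upper bound follows by integrating (2).

The lower bound $\mathbb E\,b_\delta$ is part of Theorem 2. The lower bound $k\varepsilon/8$ is Theorem 3(a) for $k$ spikes. For the middle term, choose an integer $a$ with $k/4<4^a\le k$, and put
$$c=(1,1,1,-1)^{\otimes a}\otimes(1,0,0,0)^{\otimes(n-a)}.$$
This vector has $4^a$ nonzero entries, and all entries of $Hc$ have the same magnitude. So Theorem 3(b) applies with $m=N$.

Finally, fitting the noise with spikes alone gives $b_\delta\le\sum_i(|Z_i|-\delta)_+$, whose mean is $N(\varepsilon-\delta)_+^2/(2\varepsilon)$. □

## 4. Relation to existing work

Theorem 2 is related to four lines of work.

1. *Worst-case bounds under coherence* [1,2,8]. These depend on the noise through its Euclidean norm, which here is of order $\sqrt N\varepsilon$. On the same range of sparsity, for bounded $\chi$ and fixed $\Delta$, we gain a factor $\sqrt{N/k}$ over the optimal worst-case order. The price is an exceptional set of noise vectors.

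2. *Near-oracle bounds for random noise* [2–5]. These concern other programs and carry a factor $\sqrt{\ln L}$ or $\sqrt{\ln(L/k)}$. Our result removes that factor for noise satisfying (1). It does not conflict with the Gaussian lower bound of [5], because the constraint in $(P_1(\varepsilon))$ uses the edges of the noise distribution.

3. *Consistent reconstruction.* It is well known that entry-wise constraints can exploit uniform noise. See Rangan and Goyal [9] and Powell and Whitehouse [10] for problems without sparsity, and [11–13] for sparse problems with random matrices. For such matrices the error can be smaller than our bound. Theorem 2 holds for every fixed incoherent dictionary, and over that class Theorem 3(a) excludes a smaller order.

4. *Underestimated noise.* Bounding the error by the cost of fitting the noise is the idea behind the quotient property of Wojtaszczyk [14]. Brugiapaglia and Adcock [15] developed it for general tolerances, and Ju, Lin and Liu [16] used it under coherence. Inequality (12) is that argument. What we add for $\delta<\varepsilon$ is that the error beyond a multiple of $b_\delta$ is dimension-free.

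Several of our tools are also borrowed. Correcting a dual vector in successive rounds follows the golfing scheme of Gross [17], and re-expanding only the large part of the residual resembles the truncation method of Lyubarskii and Vershynin [18]. In our setting all rounds must share one noise sample, which is why the sample is revealed by nested interval tests. Lemma 1 is a standard Bessel-type inequality, and the passage to the matrices $d_jd_j^T$ is the device behind the Welch bounds. To our knowledge, the construction in Lemmas 2 and 3 and the resulting logarithm-free bound are new.

## 5. Conclusions

For an incoherent dictionary with $M\ln^2L\le1$, and for all but an exponentially small fraction of bounded noise vectors, the linear program of [1] with $\delta=\varepsilon$ has error of order $k\varepsilon$. For fixed $\Delta$ and $\nu$, the dependence of our bound on the sparsity, the confidence level and the tolerance is optimal. The numerical constants in the proof are large and have not been optimized. We do not claim that the factor $\Delta^{-3}$ is sharp, and the exact growth needed in $\chi$ for very large dictionaries remains open.

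## References

[1] D.L. Donoho, M. Elad, On the stability of the basis pursuit in the presence of noise, Signal Process. 86 (2006) 511–532.

[2] T.T. Cai, L. Wang, G. Xu, Stable recovery of sparse signals and an oracle inequality, IEEE Trans. Inform. Theory 56 (2010).

[3] K. Lounici, Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators, Electron. J. Stat. 2 (2008).

[4] Z. Ben-Haim, Y.C. Eldar, M. Elad, Coherence-based performance guarantees for estimating a sparse vector under random noise, IEEE Trans. Signal Process. 58 (2010).

[5] P.C. Bellec, G. Lecué, A.B. Tsybakov, Slope meets Lasso: improved oracle bounds and optimality, Ann. Statist. 46 (2018).

[6] M. Ledoux, The Concentration of Measure Phenomenon, American Mathematical Society, 2001.

[7] R. Gribonval, M. Nielsen, Sparse representations in unions of bases, IEEE Trans. Inform. Theory 49 (2003).

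[8] D.L. Donoho, M. Elad, V.N. Temlyakov, Stable recovery of sparse overcomplete representations in the presence of noise, IEEE Trans. Inform. Theory 52 (2006).

[9] S. Rangan, V.K. Goyal, Recursive consistent estimation with bounded noise, IEEE Trans. Inform. Theory 47 (2001).

[10] A.M. Powell, J.T. Whitehouse, Error bounds for consistent reconstruction: random polytopes and coverage processes, Found. Comput. Math. 16 (2016).

[11] L. Jacques, D.K. Hammond, J.M. Fadili, Dequantizing compressed sensing: when oversampling and non-Gaussian constraints combine, IEEE Trans. Inform. Theory 57 (2011).

[12] A. Moshtaghpour, L. Jacques, V. Cambareri, K. Degraux, C. De Vleeschouwer, Consistent basis pursuit for signal and matrix estimates in quantized compressed sensing, IEEE Signal Process. Lett. 23 (2016).

[13] Y. Yi, M. Neykov, Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise, Bernoulli 30 (2024).

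[14] P. Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, Found. Comput. Math. 10 (2010).

[15] S. Brugiapaglia, B. Adcock, Robustness to unknown error in sparse regularization, IEEE Trans. Inform. Theory 64 (2018); arXiv:1705.10299.

[16] P. Ju, X. Lin, J. Liu, Overfitting can be harmless for basis pursuit, but only to a degree, NeurIPS 2020; arXiv:2002.00492.

[17] D. Gross, Recovering low-rank matrices from few coefficients in any basis, IEEE Trans. Inform. Theory 57 (2011).

[18] Yu. Lyubarskii, R. Vershynin, Uncertainty principles and vector quantization, IEEE Trans. Inform. Theory 56 (2010).
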